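# Sharp Dimension Thresholds for the Oracle Mode and Oracle Posterior in Logistic and Poisson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai (arXiv:2007.07021) gives conditions under which the spike-and-slab group lasso posterior in a generalized linear model has a local mode converging at the minimax rate. The conditions allow $o(\sqrt n/\log G)$ of the $G$ groups to be active, and the mode is found by maximizing within the true model. We determine how large that model can be. Consider well-specified logistic or Poisson regression with $d\to\infty$ active coefficients, bounded covariates, average Fisher information bounded below at the true parameter, and $d\log n=o(n)$. Given the true model and a flat or weakly penalizing slab, both the mode and the posterior have worst-case $\ell_2$ rate
$$\sqrt{d/n}+d^{5/2}/n^2 .$$
Thus they attain the parametric rate for all such designs if and only if $d=O(n^{3/4})$, and they are consistent for all such designs if and only if $d=o(n^{4/5})$. The maximum likelihood estimator is a special case. The lower bound holds for an orthogonal design whose true linear predictors lie in $[-1,1]$.

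*Keywords and phrases:* Brascamp–Lieb inequality, generalized linear model, increasing dimension, lower bound, posterior contraction, spike-and-slab group lasso.

## 1 Introduction

### 1.1 Motivation

Logistic and Poisson regression are the standard generalized linear models (GLMs) for binary and count data. In both, the responses are independent with densities
$$f_i(y_i)=\exp\{y_i\,x_i^\top\beta-b(x_i^\top\beta)+c(y_i)\},\qquad i=1,\dots,n. \tag{1.1}$$
The cumulant function is $b(t)=\log(1+e^t)$ for logistic regression and $b(t)=e^t$ for Poisson regression. Suppose that $\beta$ consists of $G$ groups of sizes $m_g$. The true vector $\beta_0$ has $s_0$ nonzero groups, which contain $d$ coefficients in total.

Bai [3] studies this setting under the spike-and-slab group lasso (SSGL) prior. Theorem 1 of [3] gives a local maximum *a posteriori* (MAP) estimator with error $O_p(\sqrt{s_0\log G/n})$. It assumes that $s_0=o(\sqrt n/\log G)$, that the information matrix is well conditioned throughout a ball around $\beta_0$, and that an irrepresentability condition holds. Following Fan and Lv [8], the proof maximizes within the true model and then checks that the other groups stay at zero.

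The first two assumptions are related. With bounded covariates, a displacement of length $\sqrt{d/n}$ in the true model can change a linear predictor by order $d/\sqrt n$. Curvature at $\beta_0$ therefore guarantees curvature at that distance only when $d\lesssim\sqrt n$. We ask what happens for larger $d$ when curvature is assumed only at $\beta_0$.

### 1.2 Related work and our contributions

Existing results for GLMs of increasing dimension are of two kinds. The first kind assumes little beyond bounded covariates and curvature at the truth, and requires $n$ to be at least of order $d^2$. Examples are Wang [20] and the local self-concordance analyses of Bach [2] and Ostrovskii and Bach [16]. The same order appears in the posterior contraction theory of Jeong and Ghosal [11], in condition (4.3) of Lee, Chae and Martin [12], and in the Bernstein–von Mises theorem of Li and Lu [13].

The second kind allows $d$ to be nearly proportional to $n$, but requires the design to be spread out in every direction. Portnoy [17] and He and Shao [9] impose directional moment conditions. Chardon, Lerasle and Mourtada [7] treat Gaussian and other regular random designs. Bounded covariates need not satisfy these conditions.

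The source of our lower bound is classical. Small biases accumulate over many parameters [15], and this can spoil the asymptotic normality of contrasts [10, 17]. Mammen [14] obtained expansions for robust regression up to about $d=n^{2/3}$. Sur and Candès [18] described the bias of the logistic maximum likelihood estimator (MLE) for Gaussian designs with $d\asymp n$. We are not aware of earlier work that determines the worst-case $\ell_2$ rate of the well-specified MLE under bounded covariates.

Our contributions are as follows. They assume bounded covariates, curvature at the truth, and $d\log n=o(n)$.

1. We show that the posterior mode in the true model, under a flat or weakly penalizing slab, has error $O_p(\sqrt{d/n}+d^{5/2}/n^2)$. This extends the parametric rate from $d\lesssim n^{1/2}$ to $d\lesssim n^{3/4}$. Under mild further conditions, the bound carries over to a local MAP estimator for SSGL, without irrepresentability.
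2. We show that the posterior in the true model contracts at the same rate. The proof uses the Brascamp–Lieb inequality in place of a uniform quadratic approximation.
3. We construct orthogonal designs for logistic and Poisson regression on which both bounds are attained. On these designs the MLE exists with probability tending to one, but it is inconsistent unless $d=o(n^{4/5})$.

Section 2 defines the estimators. Sections 3 and 4 give the upper bounds, and Section 5 gives the lower bound. Proofs are in the Appendix.

### 1.3 Notation and preliminaries

We write $a_n\lesssim b_n$ for $a_n=O(b_n)$, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$. Constants $c,C>0$ may change from line to line. Probability and expectation under $\beta_0$ are $P_0$ and $E_0$. "With high probability" means with $P_0$-probability tending to one.

Let $S_0$ be the set of active groups. Write $A=X_{S_0}\in\mathbb R^{n\times d}$ for the active columns of the fixed design $X$, and $a_i^\top$ for the rows of $A$. Put $\alpha=\beta_{S_0}$, with true value $\alpha_0$, and $\|\alpha\|_{2,1}=\sum_{g\in S_0}\|\alpha_g\|_2$. The log-likelihood of the true model and its Fisher information at $\alpha_0$ are
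$$\ell(\alpha)=\sum_{i=1}^n\{y_i\,a_i^\top\alpha-b(a_i^\top\alpha)\},\qquad H=\sum_{i=1}^n b''(a_i^\top\alpha_0)\,a_ia_i^\top .$$
The link function is $h=(b')^{-1}$.

## 2 Prior specification and oracle estimation

### 2.1 Spike-and-slab group lasso

Let $\Psi(\beta_g\mid\lambda)=C_g\lambda^{m_g}e^{-\lambda\|\beta_g\|_2}$, where $C_g$ is a normalizing constant. The SSGL prior [4] is
$$\pi(\beta)=\prod_{g=1}^G\{(1-\theta)\Psi(\beta_g\mid\lambda_0)+\theta\Psi(\beta_g\mid\lambda_1)\}. \tag{2.1}$$
The theory in [3] uses the hyperparameters
$$\lambda_0=(1-\theta)/\theta\asymp G^{\gamma}\ \text{ for a fixed }\gamma>2,\qquad \lambda_1\asymp 1/n, \tag{2.2}$$
while its implementation uses $\lambda_1=1$.

### 2.2 Oracle estimation

An oracle who knows $S_0$ sets the inactive groups to zero and gives each active group the slab density. We call the result the *oracle posterior* $\Pi^\circ(\cdot\mid Y)$, with density
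$$\pi^\circ(\alpha\mid Y)\propto\exp\{\ell(\alpha)-\lambda_1\|\alpha\|_{2,1}\},\qquad 0\le\lambda_1\le1. \tag{2.3}$$
Its maximizer $\hat\alpha$ is the *oracle mode*. This range of $\lambda_1$ covers both choices in [3]. At $\lambda_1=0$ we obtain the flat-prior posterior and the MLE.

We compare $\hat\alpha$ with one Newton step from the truth,
$$\tilde\alpha=\alpha_0+H^{-1}\nabla\ell(\alpha_0),$$
which has mean $\alpha_0$ and covariance $H^{-1}$.

## 3 Characterization of the MAP estimator

### 3.1 Convergence rate of the oracle mode

We make the following assumptions. The quantities $d$ and $K$ may depend on $n$.

- **(C1)** The data follow (1.1) with $\beta=\beta_0$. The function $b$ is finite on $\mathbb R$, with $b''>0$, $|b'''|\le b''$ and $|b''''|\le b''$.
- **(C2)** $\|A\|_{\max}\le K$ with $K\ge1$, and $\lambda_{\min}(H/n)\ge\kappa$ for a constant $\kappa>0$.
- **(C3)** $\tau_n:=K^2d/n$ satisfies $\tau_n\log n\to0$.

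The derivative bounds in (C1) hold for logistic, Poisson and unit-variance Gaussian regression. Assumption (C2) involves the information matrix at a single point, as does the lower eigenvalue condition in (B3) of [3]. It places no explicit bound on the true linear predictors. A condition like (C3) is needed for the MLE to exist. For example, in a one-way layout with too small a multiple of $\log n$ observations per cell, some cell contains only zeros.

Define
$$r_n=\sqrt{\frac dn}+\frac{K^3d^{5/2}}{n^2}=\sqrt{\frac dn}\Big(1+\sqrt{\tau_n^3d}\Big).$$

**Theorem 1 (convergence rate of the oracle mode).** *Assume (C1)–(C3) and $0\le\lambda_1\le1$. With high probability, (2.3) is proper and has a unique mode. Moreover,*
$$\|\hat\alpha-\alpha_0\|_2=O_p(r_n),\qquad \|\hat\alpha-\tilde\alpha\|_2=O_p\Big(\frac{Kd}{n}+\frac{K^3d^{5/2}}{n^2}\Big),$$
*and*
$$\|A(\hat\alpha-\alpha_0)\|_\infty=O_p\big(\sqrt{\tau_n\log n}+\tau_n\sqrt d+\tau_n^2d\big).$$

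*Proof.* Appendix A.

The proof expands the likelihood around $\tilde\alpha$. The score at that point can be written with residuals of order $\tau_n$, so the likelihood can gain only $O_p(\tau_nd)$ more, instead of $O_p(d)$. Each observation charges at least a linear cost for a large change in its predictor, and the small available gain limits these changes. Curvature is not needed on any neighborhood.

### 3.2 Consequence for the SSGL prior

**Corollary 1 (convergence rate of a local MAP estimator under SSGL).** *Consider logistic regression, or Poisson regression with $\sum_iE_0y_i=O(n)$. Assume (C2)–(C3), $\|X\|_{\max}\le K$, $G\ge n^2$ and $\max_gm_g\le n$. Use the prior (2.1)–(2.2). With high probability, the posterior has a local mode $\beta^*$ with $\beta^*_{S_0^c}=0$, and $\|\beta^*-\beta_0\|_2=O_p(r_n)$.*

*Proof.* Appendix A.

Suppose also that $K$ and the group sizes are bounded. Then $r_n\lesssim\sqrt{s_0\log G/n}$ exactly when
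$$s_0\lesssim n^{3/4}(\log G)^{1/4}. \tag{3.1}$$
For these models, (3.1) can replace the condition $s_0=o(\sqrt n/\log G)$ of [3].

**Remark 1.** Bai [3] conjectures that an irrepresentability condition is necessary for $\ell_2$ convergence when $G\gg n$. Corollary 1 needs none for the existence of a good local mode. The reason is elementary: under (2.2), the slope of the spike exceeds the score of every inactive group.

## 4 Characterization of the oracle posterior

Theorem 1 does not by itself control the posterior. A typical posterior draw has log-likelihood of order $d$ below the maximum. If this deficit could be spent on a few observations, the error could be as large as $Kd^{3/2}/n$. The next theorem shows that such draws have little posterior mass.

**Theorem 2 (contraction rate of the oracle posterior).** *Assume (C1)–(C3) and $0\le\lambda_1\le1$. For every $M_n\to\infty$,*
$$E_0\,\Pi^\circ\big(\|\alpha-\alpha_0\|_2>M_nr_n\mid Y\big)\to0 .$$

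*Proof.* Appendix B.

The standardized rows of $A$, weighted by their leverages, form a decomposition of the identity. The Brascamp–Lieb inequality then bounds the posterior integral by a product of one-dimensional integrals. Each of these is at most $1+O_p(\tau_n)$ times its Gaussian value. It follows that observations with large deviations account for only $O_p(1+\tau_nd)$ of the deficit.

## 5 Sharpness of the rates

### 5.1 A matching lower bound

**Theorem 3 (lower bound for the oracle mode and oracle posterior).** *Consider logistic or Poisson regression. Let $K\ge6$ and $d\to\infty$ satisfy (C3). For all large $n$, there are a matrix $A$ and a vector $\alpha_0$ with no zero entry such that*
$$\|A\|_{\max}\le K,\qquad A^\top A=nI_d,\qquad \|A\alpha_0\|_\infty\le1,$$
*and the following statements hold. The constant $c>0$ is absolute, and the grouping of the coefficients and $\lambda_1\in[0,1]$ are arbitrary.*

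*(a) $P_0(\|\hat\alpha-\alpha_0\|_2\le cr_n)\to0$ and $E_0\,\Pi^\circ(\|\alpha-\alpha_0\|_2\le cr_n\mid Y)\to0$.*

*(b) Suppose that $\tau_n^2d\to\infty$. There is a row $a_*^\top$, repeated $\lceil25/\tau_n\rceil$ times in $A$, with $a_*^\top\alpha_0=0$ and the following property. With probability tending to one,*
$$a_*^\top\alpha\le-c\,\tau_n^2d \tag{5.1}$$
*for $\alpha=\hat\alpha$, for a draw from the oracle posterior, and for every $\alpha$ with $\ell(\alpha)\ge\sup\ell-c\,\tau_nd$.*

*Proof.* Appendix C.

These designs satisfy (C2) with $\kappa=1/6$. For fixed $K\ge6$ and $\kappa\le1/6$, with $d\to\infty$ and $d\log n=o(n)$, Theorems 1–3 give the following thresholds.

| Property | Holds for every admissible design if | Fails for some design if |
|---|---|---|
| Fitted predictors of the mode are uniformly consistent | $d/n^{2/3}\to0$ | $d/n^{2/3}\to\infty$ |
| Mode and posterior have $\ell_2$ rate $\sqrt{d/n}$ | $d=O(n^{3/4})$ | $d\ne O(n^{3/4})$ |
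| Mode and posterior are $\ell_2$-consistent | $d=o(n^{4/5})$ | $d\ne o(n^{4/5})$ |

In the logistic case, part (b) describes a covariate value that is observed about $n/d$ times, with successes in about half of them. The MLE of the correctly specified model assigns it a success probability of at most $\exp(-cd^3/n^2)$.

The design is a one-way layout with a single linear constraint. There are $J\asymp d$ ordinary cells and one special cell, each with $k\asymp1/\tau_n$ observations. Their linear predictors satisfy
$$\zeta_0=\delta(\zeta_1+\dots+\zeta_J).$$
The empirical link in each ordinary cell has a bias of order $1/k$, as is well known for the empirical logit [1]. The ordinary cells therefore place $\zeta_0$ at a distance of order $\delta J/k$ from its true value. The special cell resists, but its residual is bounded in the relevant direction. It can move the other fitted means by only $O(\delta)$. When $\delta$ is a small multiple of $1/k$, the bias prevails and the error in $\zeta_0$ is of order $J/k^2$.

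**Corollary 2 (lower bound for local MAP estimators under SSGL).** *Take the design of Theorem 3 with $\tau_n^2d\to\infty$. Add any inactive groups for which the assumptions of Corollary 1 hold. With high probability, the mode $\beta^*$ constructed for Corollary 1, and every local mode whose support is exactly $S_0$, is at distance at least $cK^3d^{5/2}/n^2$ from $\beta_0$.*

*Proof.* Appendix C.

Thus (3.1) cannot be relaxed for these modes.

**Remark 2.** In logistic regression, the same thresholds hold for independent and identically distributed rows with entries bounded by $K$ and population Fisher information at least $\kappa I_d$. The matrix Chernoff inequality [19] gives (C2) with $\kappa/2$, except with probability $de^{-\kappa/(2\tau_n)}\to0$. Theorems 1 and 2 then apply conditionally on the design. For the lower bound, sample the rows with replacement from the matrix of Theorem 3. Under (C3), the cell counts are $k(1+o(1))$ uniformly with high probability, and Appendix C covers such counts.

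**Remark 3.** Theorem 3 does not contradict [3], whose assumptions exclude this range of $d$. We make no claim about non-canonical links, the global SSGL mode, other local modes, or the posterior averaged over models. The results are asymptotic, and the constant in (5.1) is small.

### 5.2 Removing the loss by truncating the slab

In the example of Theorem 3, the data contain enough information to attain the parametric rate. A slab that excludes extreme predictors does attain it.

**Proposition 1.** *Assume (C1)–(C3) and $\|A\alpha_0\|_\infty\le B$ for a known constant $B$. Restrict (2.3) to $\{\alpha:\|A\alpha\|_\infty\le B+1\}$. Then the mode has error $O_p(\sqrt{d/n})$, and Theorem 2 holds with $\sqrt{d/n}$ in place of $r_n$.*

*Proof.* Appendix C.

Assuming that the true predictors are bounded is therefore not enough to remove the second term of $r_n$, whereas imposing the bound on the estimator is.

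## Appendix A. Proofs for Section 3

Zero rows of $A$ do not affect any estimator, so we omit them in Appendices A and B wherever we divide by a leverage. Define
$$\eta_i=a_i^\top\alpha_0,\quad w_i=b''(\eta_i),\quad \xi_i=y_i-b'(\eta_i),\quad z_i=a_i^\top(\tilde\alpha-\alpha_0),\quad q=2\tau_n/\kappa .$$
Take $n$ large enough that $q\le1/40$. By (C1), $e^{-|t|}\le b''(x+t)/b''(x)\le e^{|t|}$ for all $x,t$. This is the self-concordance bound used by Bach [2]. In particular,
$$\log E_0e^{t\xi_i}=b(\eta_i+t)-b(\eta_i)-tb'(\eta_i)\le w_it^2\qquad(|t|\le1). \tag{A.1}$$

**Lemma A1 (the Newton step).** *With high probability, $\max_i|z_i|\le\sqrt{8q\log n}$. Also,*
$$E_0\|\tilde\alpha-\alpha_0\|_2^2\le\frac{d}{\kappa n},\qquad E_0\sum_iw_iz_i^4\le42\,qd .$$

*Proof.* Let $q_i=a_i^\top H^{-1}a_i$. Then $q_i\le q/2$ and $\sum_iw_iq_i=d$. We have $z_i=\sum_j(a_i^\top H^{-1}a_j)\xi_j$, where
$$|a_i^\top H^{-1}a_j|\le\sqrt{q_iq},\qquad \sum_jw_j(a_i^\top H^{-1}a_j)^2=q_i .$$
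By (A.1), $\log E_0e^{tz_i}\le q_it^2$ for $|t|\le(q_iq)^{-1/2}$.

Taking $t=\pm x/(2q)$ gives $P_0(|z_i|>x)\le2e^{-x^2/(4q)}$ for $0<x\le2$. A union bound and (C3) prove the first claim. Taking $t=\pm q_i^{-1/2}$ gives $E_0\cosh(z_i/\sqrt{q_i})\le e$, so $E_0z_i^4\le24(e-1)q_i^2$. Summing with weights $w_i$ proves the last claim. Finally, $E_0\|\tilde\alpha-\alpha_0\|_2^2=\operatorname{tr}H^{-1}$. ∎

From now on we work on the event $\max_i|z_i|\le1/4$, which has high probability. Put $v_i=b''(\eta_i+z_i)\in[w_i/2,2w_i]$, and define
$$\varepsilon_i=\frac{w_iz_i-b'(\eta_i+z_i)+b'(\eta_i)}{v_i},\qquad \phi_i(t)=\frac{b(\eta_i+z_i+t)-b(\eta_i+z_i)-tb'(\eta_i+z_i)}{v_i}.$$
Taylor's theorem gives $|\varepsilon_i|\le e^{1/2}z_i^2/2\le z_i^2\le1/16$. By Lemma A1,
$$\mathcal E:=\sum_iv_i\varepsilon_i^2=O_p(\tau_nd). \tag{A.2}$$
The definition of $\tilde\alpha$ says that $\sum_i\xi_ia_i=\sum_iw_iz_ia_i$. Hence $\nabla\ell(\tilde\alpha)=\sum_iv_i\varepsilon_ia_i$. For $u\in\mathbb R^d$ and $t_i=a_i^\top u$, we obtain the exact identity
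$$D(u):=\ell(\tilde\alpha)-\ell(\tilde\alpha+u)=\sum_iv_i\{\phi_i(t_i)-\varepsilon_it_i\}. \tag{A.3}$$
The oracle posterior of $u=\alpha-\tilde\alpha$ is proportional to $e^{-F(u)}$, where
$$F(u)=D(u)+\lambda_1\big(\|\tilde\alpha+u\|_{2,1}-\|\tilde\alpha\|_{2,1}\big).$$
The function $F$ is strictly convex, and $F(0)=0$.

Let $\tilde H=\sum_iv_ia_ia_i^\top$, so that $\lambda_{\min}(\tilde H)\ge\kappa n/2$ and $\tilde q_i:=a_i^\top\tilde H^{-1}a_i\le q$. Define three more functions of $u$:
$$N=(u^\top\tilde Hu)^{1/2},\qquad Q=\sum_{|t_i|\le1/2}v_it_i^2,\qquad T=\sum_{|t_i|>1/2}v_i|t_i| .$$

**Lemma A2 (global bounds).** *For every $u\in\mathbb R^d$,*
$$\max_i|t_i|\le\sqrt q\,N,\qquad N\le\sqrt Q+\sqrt q\,T, \tag{A.4}$$
$$|F-D|\le\sqrt q\,N\le\sqrt{qQ}+qT, \tag{A.5}$$
$$F\ge(Q+T)/10-2\mathcal E-3q. \tag{A.6}$$

*Proof.* The first inequality is Cauchy–Schwarz. It implies $N^2\le Q+\sqrt q\,NT$, which gives the second. For (A.5), note that $|F-D|\le\sqrt d\,\|u\|_2\le\sqrt{2d/(\kappa n)}\,N\le\sqrt q\,N$.

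Since $\phi_i''(t)\ge e^{-|t|}$, we have $\phi_i(t)\ge e^{-|t|}-1+|t|\ge t^2/(2+|t|)$. Using $|\varepsilon_it|\le t^2/5+2\varepsilon_i^2$ for small $t$ and $|\varepsilon_i|\le1/16$ for large $t$, we get
$$\phi_i(t)-\varepsilon_it\ge\begin{cases}t^2/5-2\varepsilon_i^2,&|t|\le1/2,\\ |t|/8,&|t|>1/2.\end{cases} \tag{A.7}$$
Thus $D\ge Q/5+T/8-2\mathcal E$. Combine this with (A.5), $\sqrt{qQ}\le Q/10+3q$ and $q\le1/40$. ∎

**Proof of Theorem 1.** By (A.4) and (A.6), $F(u)\to\infty$ as $\|u\|_2\to\infty$. Since $F$ is strictly convex, it has a unique minimizer and $e^{-F}$ is integrable.

Let $u$ be any random vector with $F(u)\le2\tau_n$. By (A.2), (A.4) and (A.6),
$$Q+T=O_p(\tau_nd),\qquad N=O_p\big(\sqrt{\tau_nd}+\tau_n^{3/2}d\big). \tag{A.8}$$
This applies to $u=\hat\alpha-\tilde\alpha$, for which $F(u)\le0$. The three bounds follow from $\|u\|_2\le\sqrt{2/(\kappa n)}\,N$, from $\|Au\|_\infty\le\sqrt q\,N$, and from Lemma A1. ∎

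**Proof of Corollary 1.** Put $\lambda=\lambda_0-\lambda_1$. Up to a constant, the log prior of a group with norm $x$ is $-\lambda_1x+B_g(x)$, where
$$B_g(x)=\log(1+R_ge^{-\lambda x}),\qquad R_g=\frac{1-\theta}{\theta}\Big(\frac{\lambda_0}{\lambda_1}\Big)^{m_g}.$$
Here $0<\log R_g\le Cn\log G$. With $p_g=e^{-B_g}$, we have
$$B_g'=-\lambda(1-p_g),\qquad B_g''=\lambda^2p_g(1-p_g). \tag{A.9}$$

*Step 1 (construction).* Set $\bar B_g(0)=2/n$ and $\bar B_g(x)=\min\{B_g(x),1/n\}$ for $x>0$. Let $\alpha^*$ maximize
$$\ell(\alpha)-\lambda_1\|\alpha\|_{2,1}+\sum_{g\in S_0}\bar B_g(\|\alpha_g\|_2). \tag{A.10}$$
A maximizer exists because this function is upper semicontinuous and tends to $-\infty$ at infinity. Put $\beta^*=(\alpha^*,0)$. Since $F(\alpha^*-\tilde\alpha)\le2s_0/n\le2\tau_n$, the error bound follows from (A.8).

*Step 2 (a bound on the score).* Let $\ell_n$ be the log-likelihood of the full model. With high probability, every $\beta$ with $\|X(\beta-\beta^*)\|_\infty\le1$ satisfies
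$$\max_g\|\nabla_g\ell_n(\beta)\|_2\le K\sqrt n\sum_i|y_i-b'(x_i^\top\beta)|\le Cn^2 . \tag{A.11}$$
For logistic regression this is immediate, because $K\le\sqrt n$. For Poisson regression, $\phi_i(t)=e^t-1-t$, so $e^t\le2\{\phi_i(t)-\varepsilon_it\}+2$. Hence
$$\sum_ie^{a_i^\top\alpha^*}\le2D(\alpha^*-\tilde\alpha)+2\sum_iv_i\le Cn$$
with high probability, by (A.5) and (A.8). Chebyshev's inequality gives $\sum_iy_i\le Cn$, and (A.11) follows.

*Step 3 (local maximality).* Let $x_n=1/(2Cn^3)$, with $C$ from (A.11). Suppose that $0<\|\alpha_g^*\|_2\le x_n$. Setting this group to zero lowers $\ell$ by at most $1/(2n)$ and raises $\bar B_g$ by at least $1/n$. This contradicts maximality. So every nonzero group of $\beta^*$ has norm greater than $x_n$.

Since $G\ge n^2$, we have $\lambda x_n\gtrsim nG^{\gamma-2}$, and therefore $B_g(x_n)<1/n$ for large $n$. Near $\beta^*$, among vectors with the same support, (A.10) thus equals the SSGL log posterior up to a constant. Hence $\beta^*$ is a local maximizer on its support.

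For a group outside that support, $p_g(0)<1/2$. By (A.9), its log prior decreases at rate at least $\lambda/2$ near zero. This rate exceeds the bound (A.11). At any point near $\beta^*$, setting these groups to zero therefore cannot lower the log posterior. So $\beta^*$ is a local maximizer on the whole space. ∎

## Appendix B. Proofs for Section 4

We keep the notation and the high-probability event of Appendix A. We use Ball's geometric form [5] of the Brascamp–Lieb inequality [6]. If $e_i\in\mathbb R^d$ are unit vectors and $c_i>0$ satisfy $\sum_ic_ie_ie_i^\top=I_d$, then all nonnegative integrable functions $f_i$ on $\mathbb R$ satisfy
$$\int_{\mathbb R^d}\prod_if_i(e_i^\top x)^{c_i}\,dx\le\prod_i\Big(\int_{\mathbb R}f_i\Big)^{c_i}. \tag{B.1}$$

**Lemma B1 (evidence bounds).** *Let $Z_0=(2\pi)^{d/2}(\det\tilde H)^{-1/2}$. For an absolute constant $C$,*
$$\int e^{-F}du\ge Z_0\,e^{-C(1+qd)},\qquad \int e^{-D+T/16}du\le Z_0\,e^{\mathcal E+Cqd}.$$

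*Proof.* By (C1), $\phi_i''(0)=1$, and $|\phi_i'''(t)|$ and $|\phi_i''''(t)|$ are at most $e^{|t|}$. Also, $\sum_iv_i\tilde q_i=d$.

*Step 1 (lower bound).* Let $u\sim\mathcal N(0,\tilde H^{-1})$, so that $t_i\sim\mathcal N(0,\tilde q_i)$. The odd terms in the Taylor expansion of (A.3) have mean zero. Hence
$$E(D-N^2/2)\le\sum_iv_iE(t_i^4e^{|t_i|})/24\le Cqd .$$
By (A.5), $E|F-D|\le\sqrt{qd}\le1+qd$. Apply Jensen's inequality to $\int e^{-F}du=Z_0\,Ee^{N^2/2-F}$.

*Step 2 (one-dimensional integrals).* Define
$$f_i(x)=\exp\Big[-\frac{1}{\tilde q_i}\Big\{\phi_i(t)-\varepsilon_it-\frac{|t|}{16}\mathbf 1(|t|>1/2)\Big\}\Big],\qquad t=\sqrt{\tilde q_i}\,x .$$
We claim that
$$\int f_i\le\sqrt{2\pi}\,\exp(\varepsilon_i^2/\tilde q_i+C\tilde q_i). \tag{B.2}$$
By (A.7), the region $|t|>1/2$ contributes at most $32\sqrt{\tilde q_i}\,e^{-1/(32\tilde q_i)}\le C\tilde q_i$.

For the remaining region, let $x\sim\mathcal N(0,1)$, $\chi=\mathbf 1(|t|\le1/2)$ and $R=\{t^2/2-\phi_i(t)\}/\tilde q_i$. By Cauchy–Schwarz, its contribution is
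$$\sqrt{2\pi}\,E\big(e^{\varepsilon_ix/\sqrt{\tilde q_i}}e^R\chi\big)\le\sqrt{2\pi}\,e^{\varepsilon_i^2/\tilde q_i}\,\{E(e^{2R}\chi)\}^{1/2}.$$
When $\chi=1$, we have $|R|\le\sqrt{\tilde q_i}\,|x|^3/3\le x^2/6$. The cubic term of $R$ is odd, so $|E(R\chi)|\le C\tilde q_i$. The inequality $e^{2R}\le1+2R+2R^2e^{2|R|}$ now gives
$$E(e^{2R}\chi)\le1+C\tilde q_i+C\tilde q_i\,E(x^6e^{x^2/3})\le1+C\tilde q_i .$$
This proves (B.2).

*Step 3 (upper bound).* Put $e_i=\tilde H^{-1/2}a_i/\sqrt{\tilde q_i}$ and $c_i=v_i\tilde q_i$. These satisfy the hypotheses of (B.1). With $x=\tilde H^{1/2}u$, we have $e^{-D+T/16}=\prod_if_i(e_i^\top x)^{c_i}$. Apply (B.1) and (B.2), using $\sum_ic_i=d$, $\sum_ic_i\varepsilon_i^2/\tilde q_i=\mathcal E$ and $\sum_ic_i\tilde q_i\le qd$. ∎

**Proof of Theorem 2.** Convexity gives $F(u/2)\le F(u)/2$, so $\int e^{-F/2}\le2^d\int e^{-F}$. We obtain the standard bound for log-concave densities,
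$$\Pi^\circ(F>x\mid Y)\le2^de^{-x/2}. \tag{B.3}$$
Let $M=\sqrt{M_n}$. By (A.6) and (B.3),
$$\Pi^\circ(Q>Md\mid Y)\le2^d\exp(-Md/20+\mathcal E+2q).$$
On $\{Q\le Md\}$, (A.5) gives $-F\le(-D+T/16)+\sqrt{Mqd}-T/32$. Lemma B1 therefore yields
$$\Pi^\circ\big(Q\le Md,\ T>M(1+qd)\mid Y\big)\le\exp\Big\{\mathcal E+C(1+qd)+\sqrt{Mqd}-\frac{M(1+qd)}{32}\Big\}.$$
Both bounds tend to zero in probability by (A.2). Outside these two sets, (A.4) gives
$$N\le\sqrt{Md}+M\sqrt q\,(1+qd)\le CM\sqrt n\,r_n .$$
There we have $\|\alpha-\tilde\alpha\|_2\le CMr_n$. Lemma A1 and bounded convergence finish the proof. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 3

Fix a compact interval $\mathcal I$ in the range of $b'$ whose interior contains $b'([-1,1])$. Put $L=\max_{\mathcal I}h'$ and
$$\rho(\mu)=\tfrac12h''(\mu)\,b''(h(\mu))=\begin{cases}\dfrac{2\mu-1}{2\mu(1-\mu)}=\sinh h(\mu)&\text{(logistic)},\\[2mm]-\dfrac1{2\mu}&\text{(Poisson)}.\end{cases}$$
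Let $c_0=-\{3\rho(b'(1/3))+\rho(b'(-1))\}/4$. This constant is positive in both models. In the logistic case, this follows from $\sinh1>3\sinh(1/3)$.

*Step 1 (the design).* Let $J$ be the largest power of $4$ not exceeding $d/2$, so that $J>d/8$. Put
$$k=\lceil25/\tau_n\rceil,\qquad \sigma=\sqrt{n/k},\qquad \delta=\frac{c_0}{8Lk},\qquad \Delta=\frac{c_0J}{k}.$$
Then $\sigma\le K\sqrt d/5$, $\sigma\asymp K\sqrt d$, $\Delta\asymp\tau_nd$ and $\delta\Delta\asymp\tau_n^2d$.

Let $U$ be the $J\times J$ Kronecker power of $\frac12\mathbf 1_4\mathbf 1_4^\top-I_4$. It is symmetric and orthogonal, has entries $\pm J^{-1/2}$, and fixes $\mathbf e=\mathbf 1_J/\sqrt J$. With $\vartheta=\arctan(\delta\sqrt J)$, define
$$V=\begin{pmatrix}\sin\vartheta\;\mathbf e^\top\\ U-(1-\cos\vartheta)\,\mathbf e\mathbf e^\top\end{pmatrix}\in\mathbb R^{(J+1)\times J}.$$
We have $V\mathbf e=(\sin\vartheta,\ \cos\vartheta\,\mathbf e)$, and $Vx=(0,Ux)$ for $x\perp\mathbf e$. So the columns of $V$ are an orthonormal basis of the hyperplane $\zeta_0=\delta\sum_{j=1}^J\zeta_j$.

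Let $V'$ be the orthogonal discrete cosine matrix of order $d-J$. Its first row is constant, and its entries are at most $\sqrt{2/(d-J)}$ in absolute value. Put $W=\operatorname{diag}(V,V')$, with rows indexed by $j=0,\dots,d$. Then $W^\top W=I_d$ and $\|W\|_{\max}\le5/\sqrt d$.

Form $A$ by repeating each row of $\sigma W$ exactly $k$ times and setting the remaining rows to zero. This is possible because $k(d+1)=(25+o(1))n/K^2\le n$. We obtain $A^\top A=nI_d$ and $\|A\|_{\max}\le K$. Call the copies of row $j$ *cell $j$*, and let $a_*^\top$ be the row of cell $0$.

The cell predictors are $\zeta=\sigma W\alpha$. We use $\zeta_1,\dots,\zeta_d$ as free linear coordinates. They satisfy
$$\zeta_0=\delta\Sigma,\quad\text{where }\Sigma=\sum_{j=1}^J\zeta_j,\qquad\text{and}\qquad \sigma^2\|\alpha\|_2^2=\sum_{j=0}^d\zeta_j^2 . \tag{C.1}$$

For the truth, let $(\zeta^0_1,\dots,\zeta^0_J)$ repeat the pattern $(\frac13,\frac13,\frac13,-1)$, so that $\zeta_0^0=0$. Let $\zeta^0_{J+1}=1$, and let the later predictors be zero. The first $J$ entries of $\alpha_0=W^\top\zeta^0/\sigma$ are $-\zeta_j^0/\sigma$, and the others equal $1/(\sigma\sqrt{d-J})$. None is zero.

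For the sake of Remark 2, the rest of the proof allows cell $j$ to contain $k_j=k(1+o(1))$ observations, uniformly in $j$. Let $\bar y_j$ be its average response and $\mu_j=b'(\zeta_j^0)$. Since $k/\log n\to\infty$, (A.1) and a union bound give $\max_j|\bar y_j-\mu_j|=o_p(1)$. Also, $E_0|\bar y_j-\mu_j|^r=O(k^{-r/2})$ for $r\le4$.

In Steps 2–4 we assume $\tau_n^2d\to\infty$, which is equivalent to $J/k^2\to\infty$.

*Step 2 (accumulated bias).* Expand $h(\bar y_j)$ around $\mu_j$ and sum over $1\le j\le J$. The constant terms sum to zero, and the linear terms sum to $O_p(\sqrt{J/k})$. The sum of the quadratic terms has mean $\sum_j\rho(\mu_j)/k_j=-(1+o(1))\Delta$ and standard deviation $O(\sqrt J/k)$. The remainder is $O_p(Jk^{-3/2})$. Hence
$$\sum_{j=1}^Jh(\bar y_j)=-(1+o_p(1))\Delta. \tag{C.2}$$

Set $\nu_j=\bar y_j+\delta\bar y_0k_0/k_j$ for $1\le j\le J$, and $\nu_j=\bar y_j$ for $j>J$. Dropping a constant and using (C.1), we can write
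$$\ell=\ell^\dagger(\zeta)-k_0\,b(\delta\Sigma),\qquad \ell^\dagger(\zeta)=\sum_{j=1}^dk_j\{\nu_j\zeta_j-b(\zeta_j)\}. \tag{C.3}$$
In both models $b\ge0$, so $\ell\le\ell^\dagger$. The function $\ell^\dagger$ is maximized at $\zeta_j^\dagger=h(\nu_j)$. Denote the corresponding values of $\alpha$ and $\Sigma$ by $\alpha^\dagger$ and $\Sigma^\dagger$.

With high probability, $0\le\nu_j-\bar y_j\le2\delta$ for all $j$. Since $2L\delta J=\Delta/4$, (C.2) gives
$$-2\Delta\le\Sigma^\dagger\le-\Delta/2 \tag{C.4}$$
with high probability.

For a large constant $C_1$, let
$$\mathcal G=\Big\{\zeta:\ -4\Delta\le\Sigma\le0,\ \sum_{j=1}^d\zeta_j^2\le C_1d\Big\}.$$
This set contains $\zeta^\dagger$. On $\mathcal G$ we have $b(\delta\Sigma)\le1$. By (C.1) and $\|\alpha\|_{2,1}\le\sqrt d\,\|\alpha\|_2$,
$$\sup_{\mathcal G}\big\{k_0\,b(\delta\Sigma)+2\|\alpha\|_{2,1}\big\}=O(k+J/k^2+\sqrt J)=o(\Delta). \tag{C.5}$$

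*Step 3 (the mode).* The convex conjugate $b^*$ has derivative $h$. Put $t=c_0/(8L)$. For each $j\le J$,
$$\sup_x\big[k_j\{\nu_jx-b(x)\}+tx\big]=k_jb^*(\nu_j+t/k_j)\le k_jb^*(\nu_j)+th(\nu_j)+Lt^2/k .$$
Summing over the cells gives $\ell^\dagger(\zeta)+t\Sigma\le\ell^\dagger(\zeta^\dagger)+t\Sigma^\dagger+t\Delta/8$. With (C.3)–(C.5), this shows that
$$\Sigma\ge-\Delta/4\quad\Longrightarrow\quad \ell(\alpha)\le\ell^\dagger(\zeta^\dagger)-t\Delta/8\le\ell(\alpha^\dagger)-t\Delta/16. \tag{C.6}$$
Every $\alpha$ with $\ell(\alpha)>\ell(\alpha^\dagger)-t\Delta/16$ therefore has $a_*^\top\alpha=\delta\Sigma<-\delta\Delta/4$, which is (5.1). This covers the approximate maximizers in (b). It also covers $\hat\alpha$, because (C.5) gives
$$\ell(\hat\alpha)\ge\ell(\alpha^\dagger)-\|\alpha^\dagger\|_{2,1}=\ell(\alpha^\dagger)-o(\Delta).$$

*Step 4 (the posterior).* Let $\mathsf P$ be the product probability measure on $(\zeta_1,\dots,\zeta_d)$ with density proportional to $e^{\ell^\dagger}$. Under $\mathsf P$, the variable $b'(\zeta_j)$ is $\mathrm{Beta}(k_j\nu_j,\,k_j-k_j\nu_j)$ in the logistic model. In the Poisson model it is gamma with shape $k_j\nu_j$ and rate $k_j$.

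Uniformly for $|s|\le1$, Stirling's formula gives
$$\log\frac{\Gamma(x+s)}{\Gamma(x)}=s\log x+\frac{s^2-s}{2x}+O(x^{-2}).$$
In both models it follows that
$$\log E_{\mathsf P}\,e^{s\zeta_j}=s\{h(\nu_j)+\rho(\nu_j)/k_j\}+O(s^2/k+k^{-2}). \tag{C.7}$$
The terms in braces, summed over $j\le J$, equal $\Sigma^\dagger-(1+o_p(1))\Delta$. By (C.4) and Chernoff's inequality with a small fixed $|s|$,
$$\mathsf P(\Sigma\notin[-4\Delta,-\Delta])\le2e^{-c\Delta}.$$
Taking $s=\pm1$ in (C.7) shows that $E_{\mathsf P}\,\zeta_j^2\le C$. Markov's inequality then gives $\mathsf P(\mathcal G)\ge1/2$ if $C_1$ is large.

The oracle posterior is $\mathsf P$ reweighted by $\exp\{-k_0b(\delta\Sigma)-\lambda_1\|\alpha\|_{2,1}\}$. This weight is at most one everywhere, and by (C.5) it is at least $e^{-o(\Delta)}$ on $\mathcal G$. With high probability, therefore,
$$\Pi^\circ(\Sigma>-\Delta\mid Y)\le4e^{-c\Delta+o(\Delta)}\to0 .$$
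This completes the proof of (b). Since $\|a_*\|_2\le K\sqrt d$ and $a_*^\top\alpha_0=0$, (5.1) implies
$$\|\alpha-\alpha_0\|_2\ge\frac{c\,\tau_n^2d}{K\sqrt d}=\frac{cK^3d^{5/2}}{n^2}. \tag{C.8}$$

*Step 5 (the parametric term).* This step does not assume $\tau_n^2d\to\infty$. At the mode, $\|\nabla\ell(\hat\alpha)\|_2\le\lambda_1\sqrt{s_0}\le\sqrt d$. Since $V'$ is orthogonal, the fitted means $\hat\mu_j$ satisfy
$$\sum_{j>J}(\hat\mu_j-\bar y_j)^2\le\frac{Cd}{\sigma^2k^2}=O(k^{-2}).$$
Chebyshev's inequality gives $\sum_{j>J}(\bar y_j-\mu_j)^2\ge cd/k$ with high probability. As $h'$ is bounded below on $\mathcal I$, we get
$$\|\hat\alpha-\alpha_0\|_2^2\ge\frac{cd}{k\sigma^2}=\frac{cd}{n}.$$

By (A.6) and Lemma B1, the posterior density is everywhere at most $Z_0^{-1}e^{2\mathcal E+C(1+qd)}$. Here $\lambda_{\max}(\tilde H)\le Cn$ and $\mathcal E=o_p(d)$, so this bound is at most $(Cn)^{d/2}$ with high probability. A ball of radius $c\sqrt{d/n}$ has volume at most $(2\pi ec^2/n)^{d/2}$. Its posterior mass tends to zero if $c$ is small.

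This proves (a) for those $n$ with $\tau_n^3d\le1$. Along the remaining $n$, we have $\tau_n^2d\ge1/\tau_n\to\infty$, and (C.8) proves (a). ∎

### C.2 Proof of Corollary 2

By (C.5), (C.6) and (C.8), it suffices to show that the active part $\alpha$ of each mode in question satisfies
$$\ell(\alpha)\ge\ell(\alpha^\dagger)-2\|\alpha^\dagger\|_{2,1}-2. \tag{C.9}$$
For $\alpha^*$, this follows by comparing the values of (A.10) at $\alpha^*$ and $\alpha^\dagger$.

Now take a local mode with support $S_0$. By (A.9), its first-order conditions are
$$\nabla_g\ell(\alpha)=\lambda_g^\star\,\frac{\alpha_g}{\|\alpha_g\|_2},\qquad \lambda_g^\star=\lambda_1+\lambda(1-p_g),\qquad g\in S_0. \tag{C.10}$$
We first check that its fitted means sum to at most $Cn$. This is clear for logistic regression. For Poisson regression, (C.10) gives $\alpha^\top\nabla\ell(\alpha)\ge0$, that is, $\sum_jk_j(e^{\zeta_j}-\bar y_j)\zeta_j\le0$. The claim follows because $(e^x-y)x\ge e^x-C$ for all $x\in\mathbb R$ and $y\in\mathcal I$.

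Since $K^2d\le n$, the gradient and the Hessian of $\ell$ at $\alpha$ have norms at most $Cn^2$. As $\lambda\gtrsim n^4$, (C.10) forces $p_g\ge1/2$. The second-order condition in the radial direction of group $g$ gives $\lambda^2p_g(1-p_g)\le Cn^2$. Hence
$$\lambda_g^\star\le\lambda_1+2Cn^2/\lambda\le2 .$$
By (C.10), $\alpha$ maximizes the concave function $\alpha'\mapsto\ell(\alpha')-\sum_g\lambda_g^\star\|\alpha'_g\|_2$. Comparison with $\alpha^\dagger$ gives (C.9). ∎

### C.3 Proof of Proposition 1

The truncated set is convex, and it contains $\tilde\alpha$ in its interior when $\max_i|z_i|\le1/4$. On this set $|t_i|\le2B+2$, so (A.6) gives
$$N^2\le(2B+2)(Q+T)\le10(2B+2)(F+2\mathcal E+3q).$$
At the mode, $F\le0$. For the posterior, (B.3) remains valid because halving $u$ keeps $\tilde\alpha+u$ in the truncated set. Both claims now follow from (A.2) and Lemma A1. ∎
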